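\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\numberwithin{equation}{section}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\A}{\mathcal A}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{A dichotomy for the linear maps denoted by\\
context-free families of string diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The B-ESG grammars of Kissinger and Zamdzhiev describe families of string
diagrams by context-free productions, followed by the decoding of special
edges. We prove a dichotomy for the families of linear maps that they denote,
up to non-zero scalars. It holds in every universal calculus of spiders over a
number field, such as Clifford+T ZX or phase-free ZH. If all cross ratios of the
decoded edges are roots of unity, each family has tree tensor networks of
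bounded bond dimension. Otherwise, the families denoted by the non-zero
instances of grammars are exactly the recursively enumerable ones. In this
second case, every computable sequence of equations is expressed by one rewrite
pattern, up to common scalars and instances $0=0$. The grammars are then
equivalent to weighted counter automata on trees, with quadratic overhead in
each direction. We also show that, in general, neither the scalars nor the
presence of additional instances can be avoided.
\end{abstract}

\section{Introduction}

A string diagram can be read as a linear map, with nodes standing for tensors
and wires for contracted indices. Most statements that one wants to prove in
this way concern a whole family of diagrams of growing size. The !-boxes
of~\cite{KMS} describe families obtained by repeating subdiagrams. To go
further, Kissinger and Zamdzhiev~\cite{KZ} introduced \emph{B-ESG grammars}.
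Such a grammar generates a graph by context-free vertex replacement. A
\emph{decoding system} then replaces each \emph{encoding edge} of the graph by a
fixed diagram. Decoding makes cliques of wires available, and with them the
local complementation rule of the ZX-calculus.

How much can be said in this language? It has been studied as a means of
generating graphs~\cite{KZ,Z16,Z18}, and in that respect it is limited. The
graphs produced before decoding have bounded clique-width, and
Zamdzhiev~\cite{Z18} expects circuit programming languages to be more
expressive. In equational reasoning, however, a diagram may be exchanged for any
other with the same meaning. So we ask which families of \emph{linear maps} a
grammar can denote. One might expect a finite-state answer, as in the
weighted-automata approach to families of circuits~\cite{Chuklanov} or the
finite verification of separated !-boxes~\cite{MB}.

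The Dicke states show that this expectation is wrong. The state $D_{n,k}$ is the
sum of all $\ket{x}$ with $x\in\{0,1\}^n$ of Hamming weight $|x|=k$. If $r\ne0$
is not a root of unity, then
\begin{equation}\label{eq:dicke}
 D_{n,k}\ \propto\ \sum_{x\in\{0,1\}^n}\ \prod_{j=1}^n
 \bigl(r^{|x|-k}-r^j\bigr)\bigl(r^{k-|x|}-r^j\bigr)\ \ket{x}.
\end{equation}
A power such as $r^{|x|}$ arises when a node is joined by suitable encoding
edges to all the nodes that carry bits of $x$. In this way~\eqref{eq:dicke}
becomes a grammar whose instances denote exactly the Dicke states, up to
non-zero scalars. The entanglement of these states is unbounded.

We will show that the same mechanism performs arbitrary computations. Fix a
universal calculus of spiders over a number field
(Definition~\ref{def:calculus}), and identify proportional tensors. Each
decoding rule determines a matrix. Call the decoding system \emph{tame} if all
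cross ratios of these matrices are roots of unity, and \emph{wild} otherwise.
Our main result, Theorem~\ref{thm:main}, says:
\begin{itemize}
\item over a tame system, the instances of any one grammar have tree tensor
networks of bounded bond dimension;
\item over a wild system, a family of tensors is denoted by the non-zero
instances of some grammar if and only if it is recursively enumerable.
\end{itemize}
Plain and Hadamard edges are tame in the ZX-calculus, whereas an edge carrying a
single $\pi/4$ phase is wild. In the ZH-calculus a plain wire is already wild.
Thus one kind of encoding edge takes context-free grammars from bounded
entanglement to the semantic power of any programming language. The instances
may be large. Their size is at most exponential in the work space of the
program, and it is polynomial for matrix product states printed in logarithmic
space.

The tame half uses a familiar method: on graphs of bounded clique-width one
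counts the vertices of each type in each state~\cite{MRAG}. Finite-state
behaviour is known for graph states of bounded rank-width~\cite{VDVB} and for
unweighted homomorphism counts~\cite{CNNSY}. Roots of unity also govern the
complexity of partition functions~\cite{CCL}, and long-range Ising interactions
are known to create unbounded entanglement~\cite{DHHLB}. The wild half is, to
our knowledge, new. Its main step is a zero test on a counter held in
superposition, which multiplies every branch of the computation by the same
non-zero scalar.

Section~\ref{sec:prelim} recalls the grammars and fixes their semantics.
Section~\ref{sec:upper} proves the upper bounds. In Section~\ref{sec:count} we
simulate counter automata by grammars, and conversely.
Section~\ref{sec:families} derives the dichotomy and its version for rewrite
patterns, and examines the role of scalars and zero instances.

\section{Preliminaries}\label{sec:prelim}

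\subsection{B-ESG grammars}

A \emph{string graph} is a finite labelled directed graph whose vertices are
divided into \emph{node-vertices} and \emph{wire-vertices}. No edge joins two
node-vertices, and a wire-vertex has at most one edge in each direction. We use
one wire label $W$ and a finite set $\mathcal N$ of node labels. A wire-vertex
is an \emph{input} if no edge enters it, and an \emph{output} if no edge leaves
it. Inputs and outputs are called \emph{legs}; an isolated wire-vertex supplies
one leg of each kind.

An \emph{encoded string graph} may also have edges between node-vertices,
carrying labels from a finite set $\mathcal E$. A \emph{decoding system} $T$ has
a rule for each $(\alpha,N_1,N_2)\in\mathcal E\times\mathcal N^2$. The rule
replaces an $\alpha$-edge from an $N_1$-vertex to an $N_2$-vertex by a fixed
connected string graph, without legs, that contains these two vertices.

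A \emph{production} $X\to(D,C)$ replaces a non-terminal vertex labelled $X$ by
the graph $D$, its \emph{body}~\cite{ER}. The set $C$ consists of
\emph{instructions} $(L,\beta/\gamma,x,\mathit{dir})$, where $x\in D$ and
$\mathit{dir}\in\{\mathit{in},\mathit{out}\}$. Such an instruction applies to
every $L$-labelled neighbour joined to the replaced vertex by a $\beta$-edge of
direction $\mathit{dir}$. It joins that neighbour to $x$ by a $\gamma$-edge of
the same direction.

\begin{definition}[B-ESG grammar \cite{KZ}]\rm
A \emph{B-ESG grammar} over $T$ has an initial non-terminal $S$ and finitely
many productions. No body has adjacent non-terminals, the label $L$ of every
instruction is terminal, and each production $X\to(D,C)$ satisfies:
\begin{enumerate}
\item[N1:] The edges of $D$ with labels in $\mathcal E$ are exactly those
between node-vertices.
\item[N2:] If $L\in\mathcal N$ and $x$ is a node-vertex in an instruction, then
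$\gamma\in\mathcal E$.
\item[W1:] A wire-vertex of $D$ has at most one edge in each direction.
\item[W2:] The vertex $x$ of an instruction is never a wire-vertex.
\item[W3:] For each $\beta$ and $\mathit{dir}$, at most one instruction has
$L=W$, and it has $\gamma\notin\mathcal E$.
\item[W4:] If a non-terminal $Y$ of $D$ has a $\beta$-edge with a wire-vertex,
or can receive one through an instruction, then every production for $Y$ has an
instruction that applies to this edge.
\end{enumerate}
It is \emph{linear} if every body has at most one non-terminal.
\end{definition}

Non-terminal labels, and edge labels outside $\mathcal E$, may be chosen freely
for each grammar. Non-terminals are never adjacent during a derivation, and the
order of the replacements is irrelevant~\cite{ER}. A complete derivation tree
therefore determines an encoded string graph, whose decoding is an
\emph{instance}. The \emph{size} of the instance is the number $s$ of nodes of
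the tree. It has $O(s)$ vertices before decoding and $O(s^2)$ afterwards. By
W2--W4, its legs are the inputs and outputs of the bodies that were
used~\cite[Section~4]{KZ}.

A \emph{B-ESG rewrite pattern} is a pair of grammars over $T$ with a bijection
between their productions, under which the non-terminals, inputs and outputs
correspond. It is instantiated by using the same derivation tree on both sides.

\subsection{Spiders and their tensors}

Fix a number field $K$ and an integer $d\ge2$. A \emph{tensor} has finitely many
legs, each an input or an output. It assigns an element of $K$ to each choice of
indices in $\{0,\dots,d-1\}$ for its legs.

\begin{definition}[Spider calculus]\label{def:calculus}\rm
A \emph{spider calculus} gives each node label a finite set of \emph{states}
$s$, with weights $w_s\in K^\times$ and vectors $a_s,b_s\in K^d$. For each
label, the $b_s$ must be linearly independent. A node with $m$ inputs and $n$
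outputs denotes
\[ \sum_s w_s\; a_s^{\otimes m}\otimes b_s^{\otimes n}, \]
and a string graph $H$ denotes the tensor $\sem H$ obtained by contracting along
its wires. The calculus is \emph{universal} if every tensor is a non-zero
multiple of some $\sem H$.
\end{definition}

In our two examples $d=2$ and $a_s=b_s$. The \emph{Clifford+T ZX-calculus} has
$K=\mathbb Q(\omega)$, where $\omega=e^{i\pi/4}$. Its $Z$-spiders use the vectors
$(1,0),(0,1)$, its $X$-spiders use $(1,\pm1)/\sqrt2$, and their weights are
$1,\omega^j$. The Hadamard gate is proportional to a composite of three spiders.
The \emph{phase-free ZH-calculus} has $K=\mathbb Q$. Its nodes are the
$Z$-spider with weights $1,1$, and the $H$-box with vectors $(1,1),(0,1)$ and
weights $1,-2$. These calculi represent, up to scalars, all matrices over
$\mathbb Z[\frac12,\omega]$~\cite{JPV} and over $\mathbb Z[\frac12]$~\cite{ZH}
respectively. Both are therefore universal.

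\begin{definition}[Denoted family]\rm
A \emph{family} is a set of non-zero tensors that is closed under multiplication
by $K^\times$ and renumbering of legs. A grammar \emph{denotes} the least family
containing the non-zero denotations of its instances.
\end{definition}

A partition of the legs into two parts turns a tensor into a matrix, called a
\emph{flattening}.

\begin{definition}[Bond dimension]\rm
A tensor over any field has \emph{bond dimension at most $\chi$} if its legs are
the leaves of a tree of maximum degree at most three, every edge of which
determines a flattening of rank at most $\chi$. Tensors with fewer than two legs
have bond dimension $1$.
\end{definition}

This is the least bond dimension of a tree tensor network for the tensor. Its
logarithm is the Schmidt-rank width of~\cite{VDVB}.

\section{Decoding systems and bond dimension}\label{sec:upper}

We first express denotations without decoding. Let the states of a wire-vertex
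be the indices $0,\dots,d-1$, and give every edge a matrix $e(s,t)$ indexed by
the states of its ends. Between wire-vertices it is the identity. From a
wire-vertex to a node-vertex it is $e(i,s)=a_s(i)$, and in the other direction
it is $e(s,i)=b_s(i)$. Then
\begin{equation}\label{eq:sum}
 \sem H(x)=\sum_\sigma\ \prod_{\text{node-vertices }v}w_{\sigma(v)}
 \prod_{\text{edges }v\to v'}e\bigl(\sigma(v),\sigma(v')\bigr),
\end{equation}
where $\sigma$ ranges over the assignments of states that agree with $x$ on the
legs.

For a decoding rule, define $e(s,t)$ by taking this sum over its right-hand
side, with the two old vertices fixed in states $s,t$ and their weights omitted.
With these matrices on the encoding edges, \eqref{eq:sum} may be evaluated
directly on the encoded graph.

\begin{definition}[Tame and wild decoding systems]\rm
The \emph{cross ratios} of a matrix $e$ are the numbers
\[ \frac{e(s,t)\,e(s',t')}{e(s,t')\,e(s',t)} \]
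in which all four entries are non-zero. A decoding system is \emph{tame} if all
cross ratios of the matrices of its rules are roots of unity. Otherwise it is
\emph{wild}.
\end{definition}

In ZX, a plain or Hadamard wire between spiders has a matrix proportional to the
identity or to the Hadamard matrix, so these decodings are tame. A wire carrying
an $X$-spider of phase $\pi/4$, placed between $Z$-spiders, has cross ratio
$(1+\omega)^2/(1-\omega)^2=-3-2\sqrt2$. In ZH, a plain wire between $H$-boxes has
matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and cross
ratio $2$. These two decodings are wild.

Call a prime $\mathfrak p$ of $K$ \emph{good} if it does not divide $2$ and all
$w_s,a_s,b_s$ are $\mathfrak p$-integral. All but finitely many primes are good,
and every denotation can be reduced modulo a good prime.

\begin{theorem}\label{thm:upper}\rm
Fix a spider calculus and a B-ESG grammar over $T$.
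\begin{enumerate}
\item[(a)] An instance of size $s$ has bond dimension at most $(s+1)^{O(1)}$.
\item[(b)] For each good prime $\mathfrak p$, the reductions of the instances
modulo $\mathfrak p$ have bounded bond dimension.
\item[(c)] If $T$ is tame, the instances have bounded bond dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Attach the legs to the derivation tree as leaves, split the nodes of large
degree, and prune the branches without legs. Each edge now cuts off a disjoint
union of boundedly many sets. Each of these is a single leg or the set of legs
created in a subtree. The rank of a flattening is submultiplicative under
disjoint unions, so it suffices to bound it for a subtree.

Let $U$ be the set of vertices of the encoded graph that are created in the
subtree, and let $y$ be the non-terminal at its root. Classify the vertices
outside $U$ by their label and by the labels and directions of their edges with
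$y$. Instructions see nothing else, so vertices of the same class have the same
edges with every vertex of $U$. Classify the vertices of $U$ by their label and
their edges with each outside class. The number of classes is bounded in terms
of the grammar. The edges that cross the cut thus form boundedly many complete
bipartite graphs, each between two non-empty classes $P\subseteq U$ and $P'$,
and each with a single direction and a single matrix $e$.

For assignments $\sigma$ on $U$ and $\sigma'$ on its complement, let
$M(\sigma,\sigma')$ be the product of the weights of the crossing edges.
By~\eqref{eq:sum}, the flattening factors through the matrix $M$. After
transposing $e$ if necessary, one complete bipartite graph contributes the
factor
\begin{equation}\label{eq:biclique}
 \prod_{s,t}e(s,t)^{n_sn'_t},
\end{equation}
where $n_s$ and $n'_t$ count the vertices of $P$ and $P'$ in each state, and
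$0^0=1$. A row of $M$ depends only on the counts $n_s$, which proves (a). Over a
residue field with $p^f$ elements, it depends only on which counts vanish and on
their residues modulo $p^f-1$. This proves (b).

For (c), choose $m\ge1$ such that all cross ratios of $T$ are $m$-th roots of
unity. Divide the rows and columns of $M$ according to which counts vanish and
to their residues modulo $m$. This gives boundedly many blocks. We show that
each has rank at most one.

On a block, the sets $I=\{s:n_s>0\}$ and $J=\{t:n'_t>0\}$ are fixed. If $e$
vanishes somewhere on $I\times J$, the block is zero. Otherwise choose
$s_0\in I$ and $t_0\in J$, and write
\[ e(s,t)=g_s\,h_t\,\zeta_{st},\qquad g_s=e(s,t_0),\quad
   h_t=e(s_0,t)/e(s_0,t_0). \]
Each $\zeta_{st}$ is a cross ratio, so $\zeta_{st}^m=1$ for encoding edges. For
other edges, one of $P,P'$ consists of wire-vertices, so the other is a single
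vertex. Then $I$ or $J$ is a singleton and $\zeta_{st}=1$. In both
cases~\eqref{eq:biclique} equals
\[ \prod_{s\in I}g_s^{n_s|P'|}\ \prod_{t\in J}h_t^{n'_t|P|}\
   \prod_{s\in I,\,t\in J}\zeta_{st}^{n_sn'_t}. \]
The first factor depends only on the row, the second only on the column, and the
third is constant on the block. \qed
\end{proof}

\section{Counting with encoding edges}\label{sec:count}

Throughout this section the calculus is universal and $T$ is wild. Fix a rule
$(\alpha,N_1,N_2)$ with matrix $e$, and states $s_0,s_1$ of $N_1$ and $t_0,t_1$
of $N_2$, such that
\[ u=e(s_0,t_0)\,e(s_1,t_1),\qquad u'=e(s_0,t_1)\,e(s_1,t_0) \]
are non-zero and $u/u'$ is not a root of unity. Put $r=(u/u')^2$. The integer
powers of $r$ are pairwise distinct.

It is convenient to write our constructions in an intermediate notation. A
\emph{cell} is a variable with values in $\{-1,0,1\}$, and is either a
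\emph{source} or a \emph{probe}. A \emph{link} is a pair consisting of a source
and a probe. If their values are $\mu$ and $\mu'$, the link has weight
$r^{\mu\mu'}$.

\begin{definition}[Cell grammar]\rm
A \emph{cell grammar} has finitely many non-terminals, each with a finite set of
states. The initial non-terminal has one state and occurs on no right-hand side.
There are finitely many \emph{channels}, each reserved for sources or for
probes. During a derivation, each occurrence of a non-terminal holds a set of
existing cells in each channel. Initially these sets are empty.

Each of the finitely many productions $X\to X_1\cdots X_k$ specifies:
\begin{enumerate}
\item finitely many new cells and new legs;
\item links among new cells, and links joining a new cell to all cells in a
channel of $X$;
\item each channel of each $X_i$, as a union of channels of $X$ and new cells;
\item a \emph{local weight} in $K$, depending on the states of $X,X_1,\dots,X_k$,
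the values of the new cells, and the indices of the new legs.
\end{enumerate}
The \emph{value} of a derivation is the tensor obtained by multiplying all local
weights and link weights, and summing over all states and cell values.
\end{definition}

\begin{lemma}\label{lem:compile}\rm
For every cell grammar there is a B-ESG grammar over $T$ with the same
derivation trees, in which each instance denotes a non-zero multiple of the
value of its derivation.
\end{lemma}

\begin{proof}
Represent a cell by four node-vertices $z_{i,k}$, where $i\in\{1,2\}$ and
$k\in\{0,1\}$. They are labelled $N_1$ for a source and $N_2$ for a probe. Encode
the values $-1,0,1$ by the pairs of bits $(p_1,p_2)=(0,0),(0,1),(1,1)$. The
intended state of $z_{i,k}$ is $s_{p_i\oplus k}$ in a source and
$t_{p_i\oplus k}$ in a probe.

Represent a link from $z$ to $z'$ by the eight $\alpha$-edges
$z_{i,k}\to z'_{j,k}$. For fixed $i,j$, the two edges together have weight $u$
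if $p_i=p'_j$, and $u'$ otherwise. Since $\sum_i(2p_i-1)=2\mu$, exactly
$2+2\mu\mu'$ of the four pairs $(i,j)$ agree. The eight edges therefore have
weight
\[ u^{2+2\mu\mu'}\,(u')^{2-2\mu\mu'}=(uu')^2\,r^{\mu\mu'}. \]

For each channel $c$, take two new edge labels $c_0,c_1\notin\mathcal E$. A
non-terminal holds a cell in $c$ when it has a $c_k$-edge with each $z_{i,k}$.
These edges point towards the non-terminal for sources, and away from it for
probes. New cells are placed in channels by edges of the body. For a source
channel $c$, the instructions $(N_1,c_k/\alpha,z'_{j,k},\mathit{in})$ link it to
a new probe $z'$. The instructions $(N_1,c_k/c'_k,y,\mathit{in})$ pass its
contents to the channel $c'$ of a new non-terminal $y$. Probe channels are
treated in the same way, with $N_2$ and $\mathit{out}$.

It remains to realise the local weights. Encode the states of each non-terminal
by indices on a fixed bundle of wires, which is empty for $S$. Give each vertex
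of a new cell one ordinary outgoing wire. In state $s$ the vertex supplies the
vector $w_sb_s$ on this wire, and these vectors are linearly independent. Using
dual vectors, we obtain a tensor $\Phi$ that contracts with them to give the
local weight on intended states and encodings, and zero on all others. The
inputs of $\Phi$ are these wires, the bundle of $X$ and the new input legs. Its
outputs are the bundles of the $X_i$ and the new output legs. By universality, a
string graph denotes a non-zero multiple of $\Phi$. Put it in the body.

We may assume that every input wire of this graph ends at a node-vertex. To
arrange this, prefix it with graphs for a non-scalar invertible matrix and its
inverse; a graph whose input runs straight to its only output denotes a scalar
matrix. Now join the $j$-th wire in the bundle of $X_i$ to $X_i$ by an edge with
a new label $\beta_j\notin\mathcal E$. Delete the $j$-th input wire in the bundle
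of $X$, and add the instruction $(W,\beta_j/\beta_j,x,\mathit{in})$, where $x$ is
the node-vertex at which that wire ended.

The only edges between node-vertices are the $\alpha$-edges, so N1 and N2 hold.
W1 and W2 hold by construction. Every production for $X$ has exactly one
instruction for each wire in the bundle of $X$, which gives W3 and W4. No
non-terminals are adjacent. By~\eqref{eq:sum}, an instance denotes the value of
its derivation, multiplied by $(uu')^2$ for each link and by a non-zero scalar
for each production used. \qed
\end{proof}

All our probes will come in pairs. A \emph{test with sign}
$\varepsilon\in\{-1,0,1\}$ consists of two new probes and a factor in the local
weight. This factor is $1$ on the values $(\varepsilon,0)$, is $-1$ on $(0,1)$,
and is zero elsewhere. Suppose that the sources linked to the first probe, over
the whole derivation, have total value $\nu$, and those linked to the second
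have total value $j$. Summing over the two probes gives the factor
\begin{equation}\label{eq:test}
 r^{\varepsilon\nu}-r^{j}.
\end{equation}
The sign may depend on the states of the non-terminals. These states may also
\emph{switch off} the test, by selecting the factor that is $1$ on $(0,0)$ and
zero elsewhere. The test then contributes $1$.

\begin{example}[Dicke states]\label{ex:dicke}
Let a linear derivation spell a word $y\in\{0,1\}^n$. Step $j$ creates an output
with index $x_j\in\{0,1\}$, a source of value $x_j-y_j$, a source of value $1$,
and two tests with signs $1$ and $-1$. Their second probes are linked to the $j$
sources of the second kind created so far. Their first probes are linked to all
$n$ sources of the first kind. The earlier ones are reached through a source
channel, and the later ones by keeping the probes in a probe channel.
By~\eqref{eq:test}, the value is the right-hand side of~\eqref{eq:dicke} with
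$k=|y|$.

For $n\ge2$, every tree of maximum degree at most three with $n$ leaves has an
edge cutting off $h$ leaves, where $n/3\le h\le n/2$. The corresponding
flattening of $D_{n,\lfloor n/2\rfloor}$ has rank $h+1$. By
Theorem~\ref{thm:upper}(c), no grammar over a tame system denotes this family.
\end{example}

The example tests one sum once. To compute, we must test repeatedly and continue
after either outcome. We use a weighted tree version of the counter machines
of~\cite{FMR,Minsky}.

\begin{definition}[Weighted counter automaton]\rm
A \emph{weighted counter automaton} $\A$ has a finite set $Q$ of states, an
initial state, $m$ counters, and finitely many \emph{letters}. Each letter has
an arity and a list of legs. A \emph{transition} for a letter of arity $k$ is a
tuple
\[ (q,z,x,q_1,\delta_1,\dots,q_k,\delta_k). \]
Here $q,q_i\in Q$, $z\in\{\mathsf{zero},\mathsf{positive}\}^m$, and $x$ assigns
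indices to the legs. Each $\delta_i$ lies in $\{-1,0,1\}^m$, with
$\delta_{i,c}\ge0$ whenever $z_c=\mathsf{zero}$. Every transition has a weight in
$K$.

A \emph{labelling} of a tree $\tau$ of letters chooses a transition at each
node, such that the root has the initial state and the $i$-th child of a node
has the state $q_i$. It determines counter values $\nu_v\in\mathbb Z^m$, which
are $0$ at the root and $\nu_v+\delta_i$ at the $i$-th child of $v$. It is a
\emph{run} if at every node $v$ each $z_c$ is true of $\nu_{v,c}$. The tensor
$\A(\tau)$ has the legs of all letters of $\tau$. Its entry at $x$ is the sum,
over runs with indices $x$, of the product of their weights.
\end{definition}

\begin{theorem}\label{thm:sim}\rm
Let the calculus be universal and $T$ wild.
\begin{enumerate}
\item[(a)] For every weighted counter automaton $\A$ there is a B-ESG grammar
over $T$ whose derivation trees correspond to pairs $(\tau,\ell)$. Here $\tau$
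is a tree of letters, and $\ell$ assigns a number $\ell_v\in\mathbb N$ to each
node. The instance denotes a non-zero multiple of $\A(\tau)$ if $\ell$ increases
strictly along every branch, and zero otherwise. For
$\ell_v=\mathrm{depth}(v)$ it has size $O(|\tau|^2)$. If all arities are at most
one, the grammar is linear.
\item[(b)] For every B-ESG grammar over $T$ there is a weighted counter
automaton $\A$ such that each instance of size $s$ denotes $\A(\tau)$ for a tree
$\tau$ with $O(s^2)$ nodes, and $\A$ vanishes on all other trees.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:compile} it suffices to give a cell grammar. At a node $v$
it will run a loop $\ell_v$ times, comparing each counter with
$1,\dots,\ell_v$. A context-free production cannot ensure that this loop is long
enough. Further tests will therefore compare its length with the length of the
loop at each child.

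The non-terminals are $S$, then $X$ with states $Q$, and $Y_a$ with states
$Q\times\{0,1\}^m$ for each letter $a$. The source channels are
$\mathit{count}_1,\dots,\mathit{count}_m$ and $\mathit{clock}$. The probe
channels are $\mathit{parent}$, and $\mathit{guard}_i$ for $i$ up to the largest
arity. The production $S\to X$ selects the initial state. For a letter $a$ of
arity $k$ there are three more productions. The first two pass on all channels,
with the stated additions.
\begin{enumerate}
\item $X\to Y_a$ takes the state $q$ to $(q,f)$, with weight $1$ for every
$f\in\{0,1\}^m$. For each $i\le k$ it creates a test of sign $1$. Its first
probe is added to $\mathit{guard}_i$, and its second probe has no links.
\item $Y_a\to Y_a$ keeps the state $(q,f)$. It creates a source of value $1$,
links it to $\mathit{parent}$, and adds it to $\mathit{clock}$. For each counter
$c$ it creates a test of sign $f_c$, whose first probe is linked to
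$\mathit{count}_c$. For each $i\le k$ it creates a test of sign $1$, whose first
probe is added to $\mathit{guard}_i$. The second probes of all these tests are
linked to the updated $\mathit{clock}$.
\item $Y_a\to X\cdots X$, with $k$ children, creates the legs of $a$ and a source
for each pair $(i,c)$. Write $\delta_{i,c}$ for the value of this source. The
local weight is
\[ \sum_z \mathrm{weight}(q,z,x,q_1,\delta_1,\dots,q_k,\delta_k)
   \prod_{c=1}^m\lambda(z_c,f_c), \]
where the sum is over those $z$ that give a transition, and
\[ \lambda(\mathsf{zero},f_c)=f_c,\qquad
   \lambda(\mathsf{positive},f_c)=(-1)^{f_c}. \]
The $i$-th child inherits $\mathit{count}_c$, together with the source $(i,c)$.
It receives $\mathit{guard}_i$ as its channel $\mathit{parent}$. Its other
channels are empty.
\end{enumerate}
A derivation tree is given by a tree $\tau$ and the number $\ell_v$ of uses of
the second production at each node $v$. Its size is $1+\sum_v(\ell_v+2)$.

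We compute its value by first summing over the probes. Those in
$\mathit{guard}_i$ at $v$ are linked exactly to the $\ell_{v'}$ clock cells of
the $i$-th child $v'$. Their tests, which we call \emph{guard tests}, contribute
\begin{equation}\label{eq:guard}
 \prod_{v}\ \prod_{v'\text{ child of }v}\ \prod_{j=0}^{\ell_v}
 \bigl(r^{\ell_{v'}}-r^j\bigr).
\end{equation}
This depends only on $(\tau,\ell)$, and it is non-zero exactly when $\ell$
increases strictly along every branch. Assume that it does, so that
$\ell_v\ge\mathrm{depth}(v)$.

What remains is a sum over labellings of $\tau$ and over a vector $f$ at each
node. Fix a labelling. The total value of $\mathit{count}_c$ at $v$ is
$\nu=\nu_{v,c}$. Summing over $f_c$ at $v$ gives the factor
\[ \varphi_{v,c}=\sum_{f_c\in\{0,1\}}\lambda(z_c,f_c)
   \prod_{j=1}^{\ell_v}\bigl(r^{f_c\nu}-r^j\bigr). \]
Put $\kappa_v=\prod_{j=1}^{\ell_v}(1-r^j)\ne0$, and suppose that
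$0\le\nu\le\ell_v$. The inner product is $\kappa_v$ if $f_c=0$ or $\nu=0$, and is
zero otherwise. Hence
\begin{equation}\label{eq:zerotest}
 \varphi_{v,c}=\begin{cases}\kappa_v&\text{if $z_c$ is true of $\nu$,}\\
 0&\text{otherwise.}\end{cases}
\end{equation}

If the labelling is not a run, consider a node $v$ of least depth at which some
$z_c$ is false. All claims at its ancestors are true, so
$0\le\nu_{v,c}\le\mathrm{depth}(v)\le\ell_v$. By~\eqref{eq:zerotest}, the
labelling contributes zero. If it is a run, then~\eqref{eq:zerotest} applies
everywhere, and its weight is multiplied by $\prod_v\kappa_v^m$. This factor is
the same for all runs. The value is therefore $\A(\tau)$ multiplied by
$\prod_v\kappa_v^m$ and by~\eqref{eq:guard}.

(b) The automaton evaluates~\eqref{eq:sum} from the root downwards. Classify the
neighbours of the current non-terminal by their label and by the labels and
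directions of their edges with it. Keep a counter for each class and state. At
depth $h$ all these neighbours were created by the $h$ ancestors, so the
counters have values $O(h)$.

The automaton guesses the next production and the states of its terminal
vertices. It multiplies by the weights of these vertices and of the edges among
them. The new edges with an old neighbour have a weight that depends only on the
guess and on the class and state of that neighbour. A loop over each counter
multiplies by this weight the required number of times. The automaton then reads
a letter naming the production, checks it against the guess, outputs the indices
of its legs, and branches. In each child, the old class of a vertex determines
its new class. Further loops update the counters accordingly and add the new
neighbours.

All loops are performed while reading a unary letter without legs. They need at
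most $c(h+1)$ steps before a production at depth $h$, for some constant $c$.
Using separate counters, the automaton demands exactly $c(h+1)$ such letters
there, and idles when its work is done. It gives weight zero to every tree that
is not a derivation tree padded in this way. On a padded derivation tree, its
guesses range exactly once over the terms of~\eqref{eq:sum}. \qed
\end{proof}

\section{Denoting computable families}\label{sec:families}

To pass from automata to programs, we need a format in which a program can print
a tensor. We use matrix product states. Write $K=\mathbb Q(\theta)$.

\begin{definition}[Chain]\rm
A \emph{chain} is a sequence of \emph{blocks}, each marked as input, output or
internal. A block is a list of \emph{entries} $(i,x,j,c)$. Here
$i,j\in\mathbb N$ are written in unary, $x$ is an index, and $c$ is a word over
$\{-1,2,\theta\}$, read as a product. The tensor of the chain has one leg for
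each non-internal block. Choose one entry from each block, so that the first $i$
and the last $j$ are $0$, and each other $j$ equals the next $i$. Every such
choice contributes the product of its coefficients $c$, at the indices $x$
chosen in the non-internal blocks.
\end{definition}

From any tensor one can compute a chain for a non-zero multiple of it. Clear
denominators, expand each coordinate as a sum of terms $\pm2^a\theta^b$, and give
each term its own value of the intermediate numbers $i,j$.

\begin{lemma}\label{lem:machine}\rm
Let the calculus be universal and $T$ wild. Let $M$ be a deterministic Turing
machine with read-only input and write-only output. Suppose that on input $1^k$
it either runs forever or halts, having printed a chain for a tensor $\psi_k$.
Then there is a linear B-ESG grammar over $T$ such that:
\begin{enumerate}
\item every non-zero instance denotes a multiple of some $\psi_k$;
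\item if $M$ halts on $1^k$ using work space $s$, then an instance of size at
most $(k+2)^{O(1)}2^{O(s)}$ denotes a non-zero multiple of $\psi_k$.
\end{enumerate}
The derivation creates the legs in the order of their blocks.
\end{lemma}

\begin{proof}
We construct an automaton with arities at most one and apply
Theorem~\ref{thm:sim}(a). It first reads $k$ copies of a special letter and
stores $k$. It then simulates $M$ deterministically in the standard
way~\cite{FMR,Minsky}. Each half of a work tape is stored as a number in a
counter, and two counters hold the distances of the input head from the ends of
the input. A step of $M$ costs $2^{O(s)}$ counter steps, and a halting
computation has at most $(k+2)^{O(1)}2^{O(s)}$ steps.

The automaton expects one letter per counter step. When a non-internal block has
just been completed, it expects a letter with one leg of the appropriate kind.
After $M$ has halted, it expects a letter of arity zero without legs. At all
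other times it expects a fixed unary letter without legs. Any deviation has
weight zero. Each halting input thus determines one word, which we call
\emph{correct}, and the automaton vanishes on all other words.

Alongside the simulation, the automaton processes the symbols as they are
printed. It selects exactly one entry from each block, deciding at the start of
each entry. Two more counters are used. At the start of a block, the first holds
the previously selected $j$, or $0$ in the first block, and the second holds
$0$. On the selected entry $(i,x,j,c)$, the automaton subtracts $i$ from the
first counter and requires the result to be zero. It counts $j$ into the second,
multiplies by the letters of $c$, and remembers $x$. At the end of the block it
uses $x$ as the index of the leg, if there is one, and exchanges the roles of
the two counters. On halting it requires both to be zero.

The successful selections are exactly the choices in the definition of a chain,
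and they have the same weights. So the automaton takes the value $\psi_k$ on the
correct word for $k$. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}\rm
Fix a universal spider calculus over a number field and a decoding system $T$.
\begin{enumerate}
\item[(a)] If $T$ is tame, every family denoted by a B-ESG grammar over $T$ has
bounded bond dimension.
\item[(b)] If $T$ is wild, a family is denoted by a B-ESG grammar over $T$ if and
only if it is recursively enumerable. Linear grammars suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}(c). For (b), instances can be enumerated and
evaluated exactly in $K$, so a denoted family is recursively enumerable.
Conversely, let $M$ on input $1^k$ wait for the $k$-th member in an enumeration
of the family, and print a chain for a non-zero multiple of it. Now apply
Lemma~\ref{lem:machine}. \qed
\end{proof}

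Lemma~\ref{lem:machine} also controls the cost. Chains printed in space
$O(\log k)$ have instances of size polynomial in $k$. Conversely,
Theorem~\ref{thm:upper}(a) shows that instances of polynomial size have
polynomial bond dimension. In ZX, Clifford+T circuits on $k$ qubits that are
printed in space $O(k)$ have instances of size $2^{O(k)}$. Here the numbers $i,j$
record the current basis state, and each gate becomes one internal block.

The same universality holds for equations.

\begin{corollary}\label{cor:pattern}\rm
Let the calculus be universal and $T$ wild. Let $(\psi_k,\psi'_k)$ be a
computable sequence of pairs of tensors, where the two tensors of a pair have
the same legs. There is a linear B-ESG rewrite pattern over $T$ in which every
instantiation denotes $(0,0)$ or $(c\psi_k,c\psi'_k)$, for some $k$ and
$c\ne0$, and every $k$ occurs.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:machine} to the tensors
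$\bra0\otimes\psi_k+\bra1\otimes\psi'_k$, which have an additional first input.
Use a separate letter for this input, so that one production creates it and
creates no other leg.

Choose string graphs $G_0,G_1,E$ that denote non-zero multiples of $\ket0$,
$\ket1$ and $\bra0+\bra1$. Then $G_0\otimes(E\circ G_1)$ and
$G_1\otimes(E\circ G_0)$ denote $c_0\ket0$ and $c_0\ket1$, with the same
$c_0\ne0$. Make two copies of the grammar. Plug the first graph into the
additional input in one copy, and the second graph in the other. The B-ESG
conditions are preserved, and the non-terminals and remaining legs correspond.
Each instantiation is obtained by plugging $c_0\ket0$ and $c_0\ket1$ into the
same instance of the original grammar, which gives the claim. \qed
\end{proof}

So far, unwanted derivations have denoted zero. They can be made to denote
product tensors instead. Call the tensors $\ket{0\cdots0}\bra{0\cdots0}$, with
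any numbers of inputs and outputs, \emph{blank}.

\begin{theorem}\label{thm:nonzero}\rm
Let the calculus be universal and $T$ wild. Every recursively enumerable family
that contains all blank tensors is denoted by a linear B-ESG grammar over $T$
that has no zero instance.
\end{theorem}

\begin{proof}
Start from the automaton used for Theorem~\ref{thm:main}(b). Correctness of a
word is checked deterministically. We may therefore add a second branch, chosen
at the first step, that accepts exactly the incorrect words, with weight $1$ and
with all indices $0$. The resulting automaton $\A$ takes a value in the family
on every word.

Take the cell grammar for $\A$ from the proof of Theorem~\ref{thm:sim}(a). Add a
source channel that holds the clock cells of the parent node. In the second
production, add a test of sign $1$. Its first probe is linked to this new
channel, and its second probe to $\mathit{clock}$ before the update. At a child
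$v'$ of $v$, these additional tests contribute
\[ \prod_{j=0}^{\ell_{v'}-1}\bigl(r^{\ell_v}-r^j\bigr), \]
which is non-zero exactly when $\ell_{v'}\le\ell_v$. In all the original states
they are switched off.

Let the production $S\to X$ also be able to select a new set of states. In these
states all legs have index $0$, all counter cells have value $0$, and all
counter tests are switched off. The new states select exactly one node $v$ that
has a child $v'$. They switch on the guard tests only at the proper ancestors of
$v$, and the additional tests only at $v'$. The choice of $v$ contributes a
multiple of the blank tensor. This multiple is non-zero exactly when
$(v,v')$ is the first place at which $\ell$ fails to increase.

If $\ell$ increases strictly, only the original states contribute, and the value
is a non-zero multiple of $\A(\tau)$. Otherwise exactly one choice of $v$
contributes, and the value is a non-zero multiple of a blank tensor.
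Lemma~\ref{lem:compile} completes the proof. \qed
\end{proof}

For instance, one linear grammar of Clifford+T ZX-diagrams has as its
denotations exactly the non-zero stabiliser tensors, up to non-zero scalars.

We finally show that the qualifications in these theorems are needed. Let
$\Gamma_n$ be the square grid of side $\lfloor\sqrt n\rfloor$, padded with
isolated vertices to have $n$ vertices. The \emph{cluster state} $C_n$ has the
entry $\prod_{ij\in E(\Gamma_n)}(-1)^{x_ix_j}$ at $x\in\{0,1\}^n$, and zero at
any other indices.

\begin{theorem}\label{thm:limits}\rm
Fix any spider calculus and any B-ESG grammar that denotes the least family
containing the states $C_n$.
\begin{enumerate}
\item[(a)] The grammar has a zero instance.
\item[(b)] The non-zero scalars $c$ for which an instance denotes some $cC_n$ do
not lie in a finitely generated subgroup of $K^\times$.
\end{enumerate}
\end{theorem}

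\begin{proof}
Up to zero rows and columns and to signs of rows and columns, a flattening of
$C_n$ is the matrix $(-1)^{x^{\mathsf T}Ay}$, where $A$ is the adjacency matrix
across the cut. Let $\rho$ be the rank of $A$ over $\mathbb F_2$. Removing
repeated rows and columns leaves the Sylvester--Hadamard matrix of order
$2^\rho$, which is invertible in every characteristic other than $2$. The
$m\times m$ grid has rank-width $m-1$~\cite{Jelinek}. That is, for $m\ge2$,
every tree of maximum degree at most three whose leaves are its vertices has an
edge with $\rho\ge m-1$. So $C_n$ has bond dimension at least
$2^{\lfloor\sqrt n\rfloor-1}$, both over $K$ and modulo every good prime.

(a) Take a smallest derivation tree with $n$ legs. If two nodes on a branch
expand the same non-terminal, the upper subtree has more legs than the lower
one, since otherwise we could shorten the tree. Subtrees without legs therefore
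have bounded size. The non-empty sets of legs of subtrees are pairwise nested or
disjoint, so there are at most $2n$ of them. Each belongs to boundedly many
nodes. The tree thus has size $O(n)$, and its instance has polynomial bond
dimension by Theorem~\ref{thm:upper}(a). For large $n$ it cannot denote a
non-zero multiple of $C_n$, so it denotes zero.

(b) The elements of a finitely generated subgroup of $K^\times$ are all units at
some good prime $\mathfrak p$. If the subgroup contained the scalars $c$, then
Theorem~\ref{thm:upper}(b) would bound the bond dimension of every $C_n$ modulo
$\mathfrak p$. This contradicts the lower bound. \qed
\end{proof}

\section{Conclusion and future work}

In a universal spider calculus over a number field, a condition on the decoding
system separates grammars of bounded entanglement from grammars that denote
every recursively enumerable family, up to scalars and zero instances. In the
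second case, context-freeness restricts the size of the diagrams needed for a
given family, and Theorem~\ref{thm:sim} identifies that size, up to polynomials,
with the input size of weighted counter automata.

Two questions remain. The first concerns nodes that are not spiders in the sense
of Definition~\ref{def:calculus}. The $W$-nodes of the ZW-calculus are the main
example. We expect a similar dichotomy for them, but have not proved one.

The second concerns exact equality. By Theorem~\ref{thm:limits}(b), universality
fails in ZX if the only scalars allowed are products of powers of $\sqrt2$ and
$\omega$. We do not know whether a grammar of Clifford+T ZX-diagrams whose
instances are all exactly unitary must have bounded bond dimension over $K$.

\end{document}
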